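# Uniform Algebraic Rates for the Deep Ritz Method for Nonlinear Problems Hold if and only if PSPACE ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Ritz Method converges for coercive, weakly lower semicontinuous energies. We ask whether its energy error decays algebraically in the network size, uniformly across bounded families of right-hand sides. We show that this holds for all quasiconvex energies of standard growth if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. The negative direction needs only one polynomial, polyconvex Lagrangian in three space dimensions. For this Lagrangian we also prove, without any hypothesis, that piecewise affine finite elements on arbitrary meshes and ReLU networks of fixed depth converge at best logarithmically.

## 1 Introduction

The Deep Ritz Method [EY18] approximates minimizers of an energy
$$E^f(u)=\int_\Omega L(\nabla u,u,x)-f\cdot u\,\mathrm dx,\qquad u\colon\Omega\to\mathbb R^N,\tag{1}$$
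by minimizing over neural networks, usually with a penalty for the boundary values. Dondl, Müller and Zeinhofer [DMZ21] proved that it converges under the natural hypotheses of the direct method. Under further assumptions they showed that the convergence is uniform across bounded sets of right-hand sides. Their argument rests on $\Gamma$-convergence and gives no rate.

Quantitative results have since been obtained for convex problems. See [KZ22] for the $p$-Dirichlet energy, [MLLR23] for uniformly convex Lagrangians and [CT26] for recent finite element estimates. For systems, however, weak lower semicontinuity corresponds to quasiconvexity, and nonlinear elasticity leads to polyconvex energies [Ba77]. The convergence results known to us at this level, such as [FF23, GKMV25], are qualitative. Decay slower than every power occurs for the Tartar square [Ch99, RT21], but that energy is not lower semicontinuous. The energy gaps for shallow networks in [RW26] can be overcome by adding depth.

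One may therefore hope that sufficiently deep networks reach the accuracy $\varepsilon$ with size polynomial in $1/\varepsilon$, at least in a fixed dimension. We prove that this statement is equivalent to $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, see Theorem 8. The inclusion would collapse the polynomial hierarchy [KL80] and is widely believed to be false. Granting this, the guarantee of [DMZ21] cannot be improved to a uniform algebraic rate, whatever the depth. The equivalence also shows that the hypothesis cannot be weakened. For the networks of fixed depth used in [DMZ21], and for finite elements, we obtain an unconditional logarithmic lower bound, see Theorem 9.

The main work is to construct a polyconvex energy whose almost minimizers carry out a computation across length scales. A wave of frequency $r^t$ forces a wave of frequency $r^{t+1}$ and hands over the state and the memory of a machine. Each wave is purified anew, so errors add up instead of multiplying. A fixed number of components of $u$ serves arbitrarily many scales. The position in space supplies random bits, and the machine verifies an interactive proof.

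Several ingredients have precedents. Resonant triples of plane waves underlie Šverák's example [Sv92]. The purification is a form of linearity testing [BLR93]. Quadratic interactions engineered to run a machine from scale to scale appear in [Ta16] for an averaged Navier–Stokes equation. Our upper bound adapts the dissection idea of [Ar98]. Links between network size and circuit lower bounds were studied in [VRPS21]. PSPACE-hardness is known for Lipschitz ordinary differential equations [Ka10], but there the accuracy is exponentially small, whereas here it is polynomially small.

Our results concern the ansatz classes, so training and quadrature play no role. The number $N$ of components in the example is a large constant. We do not know whether a frame-indifferent example with $N=3$ exists.

Section 2 collects the tools. Section 3 states the main results and proves the upper bound. Section 4 constructs the energy, and Section 5 proves the lower bounds.

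## 2 Notation and preliminaries

### 2.1 Sobolev spaces and finite elements

Let $\Omega=(0,1)^d$ and $1<p<\infty$. Split each dyadic cube of side $2^{-j}$ into $d!$ simplices according to the order of the local coordinates. Let $V_j$ be the space of continuous, piecewise affine maps $\overline\Omega\to\mathbb R^N$ on this mesh that vanish on $\partial\Omega$, and let $I_j$ be nodal interpolation. The spaces are nested. Partial derivatives of $I_ju$ are difference quotients along edges, so $I_j$ preserves a uniform bound on the entries of $\nabla u$.

**Proposition 1** (Lipschitz truncation, [AF84, DKS13]). *For $u\in W_0^{1,p}(\Omega)$ and $M>0$ there is $u_M\in W_0^{1,\infty}(\Omega)$ with $|\nabla u_M|\le M$ and*
$$|\{u_M\ne u\}|\le \frac CM\int_{\{|\nabla u|>cM\}}|\nabla u|\,\mathrm dx .$$
*Here $C>0$ and $c\in(0,1)$ depend only on the dimensions.*

**Proposition 2** (Affine approximation, [Do85]). *For Lipschitz $u$, summing over all dyadic cubes $Q\subseteq\Omega$ with side lengths $\ell(Q)$,*
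$$\sum_Q\ell(Q)^{-2}\inf_{a\text{ affine}}\int_Q|u-a|^2\,\mathrm dx\le C\|\nabla u\|_\infty^2 .$$

### 2.2 Neural Networks

We write $A_n$ for the maps $\Omega\to\mathbb R^N$ realized by ReLU networks of width and depth at most $n$ whose parameters are bounded by $2^n$ in absolute value. By rounding the parameters, such a map can be evaluated to $B$ binary digits by a Boolean circuit of size polynomial in $n+B$. A converse is proved in the appendix.

### 2.3 Polynomial Space and Word Games

PSPACE is the class of languages decidable with polynomial memory. P/poly is the class decidable by Boolean circuits of polynomial size. We identify a language with its indicator function.

**Proposition 3** (Random self-reduction, see [BFNW93]). *There is $\mathcal H\in\mathrm{PSPACE}$ with the following property. If circuits of polynomial size compute $\mathcal H$ on a fraction $1-\nu^{-2}$ of the inputs of each large length $\nu$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

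One takes for $\mathcal H$ the bits of the multilinear extension of a complete problem. Any value of the extension can be interpolated from its values on a random line.

**Definition 4** (Word game). A word game has a finite set of states, a successor relation $\Gamma$, a start state, a final state $*$, and two answer states marked $0$ and $1$. Each state $i$ carries numbers $\gamma_i\in\{0,\pm1\}$ and $b_i^1,b_i^2\in\mathbb N_0$, with $b^1_*=b^2_*=0$. Some non-final states are *coin states*. These have exactly two successors, with $\gamma=1$ and $\gamma=-1$. Successors of all other states have $\gamma=0$.

A *play* is a path $q_1,q_2,\dots$ in $\Gamma$ that begins at the start state and stops at $*$. The successor of a coin state is drawn by a fair coin. All other moves are chosen by a player who knows the past. Two words are kept, initially $W^1=1^\nu2$ and the empty word $W^2$. A visit to $i$ appends the letter $b^1_i$ to $W^1$ and $b^2_i$ to $W^2$, where $0$ means that nothing is appended. The play is *won* if it reaches $*$ with $W^1=W^2$.

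**Lemma 5.** *For every $\mathcal H\in\mathrm{PSPACE}$ there is a word game such that for all $\nu$:*

1. *Some deterministic strategy wins, for all outcomes of the coins, in a number of steps polynomial in $\nu$.*
2. *A won play has at least $\nu$ coin tosses and visits exactly one answer state.*
3. *Let $\sigma$ denote the first $\nu$ tosses. Every randomized strategy has probability at most $2^{-\nu}$ of winning with an answer different from $\mathcal H(\sigma)$.*

*Proof.* By [Sh92], the graph of $\mathcal H$ has a polynomial-time interactive proof with public coins, perfect completeness and soundness error $2^{-\nu}$. Consider a machine that tosses $\sigma$, guesses an answer and runs the verifier, guessing the messages of the prover.

Implement it, with polynomial overhead, as a finite automaton with a queue through which the tape is rotated. Thanks to the end marker it never reads from an empty queue. On acceptance it empties the queue and enters $*$. On rejection it loops.

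Now let the player guess each letter read from the queue. Record the letters written in $W^1$ and the letters read in $W^2$. If the two words agree at the end, then by induction every guess was correct. Hence the won plays are exactly the accepting computations. This is the device behind Post's correspondence problem [Po46]. ∎

## 3 Uniform Convergence Rates for the Deep Ritz Method

**Setting 6.** Let $L\colon\mathbb R^{N\times d}\times\mathbb R^N\times\overline\Omega\to\mathbb R$ satisfy the following for some $\Lambda\geq1$.

- **(A1)** $\Lambda^{-1}|F|^p-\Lambda\le L(F,u,x)\le\Lambda(1+|F|^p+|u|^p)$.
- **(A2)** On $\{|F|+|u|\le M\}$, $M\geq 1$, the function $L$ is Lipschitz with constant $\Lambda M^p$.
- **(A3)** $L$ is quasiconvex in $F$. That is, $L(F,u,x)\le|S|^{-1}\int_SL(F+\nabla\varphi(y),u,x)\,\mathrm dy$ for all bounded open $S$ and $\varphi\in W_0^{1,\infty}(S)$.

Fix any penalty parameters $\lambda_n\ge0$. The *uniform Ritz error* is
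$$e_n(L)=\sup_{\|f\|_{L^{p'}}\le1}\Big(\inf_{u\in A_n}\big[E^f(u)+\lambda_n\|u\|^p_{L^p(\partial\Omega)}\big]-\min_{W_0^{1,p}}E^f\Big).$$

**Remark 7.** Given (A1) and (A2), condition (A3) is equivalent to weak lower semicontinuity, see [AF84]. So the minimum exists, and for $\lambda_n\to\infty$ the $\Gamma$-convergence theorem of [DMZ21] applies. Condition (A3) holds if $L$ is *polyconvex*, that is, a convex function of the minors of $F$. We measure the error in energy because minimizers need not be unique.

**Theorem 8** (Algebraic rates). *There is a polynomial, polyconvex Lagrangian $L_*(\nabla u,u)$ in Setting 6, with $d=3$, such that the following are equivalent for every choice of $(\lambda_n)$.*

1. $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
2. *For all $d,N,p$ and every $L$ in Setting 6 there are $C,\alpha>0$ with $e_n(L)\le Cn^{-\alpha}$ for all $n$.*
3. *There are $C,\alpha>0$ with $e_n(L_*)\le Cn^{-\alpha}$ for all $n$.*

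**Theorem 9** (Unconditional lower bound). *For $L_*$ there is $\beta>0$ such that for every large $K$ there is an $f$ with $\|f\|_\infty\le1$ and the following property. If $u$ is continuous, and affine on each of at most $K$ convex cells covering $\Omega$, then*
$$E^f(u)\ge\min_{W_0^{1,p}}E^f+(\log K)^{-\beta}.$$
*In particular, ReLU networks of depth $D$ and large width $n$, with arbitrary parameters, have uniform Ritz error at least $c\,(D\log n)^{-\beta}$.*

The implication 2 ⇒ 3 is trivial. We prove 1 ⇒ 2 now, and the remaining claims in Section 5.

*Proof of Theorem 8, 1 ⇒ 2.* Fix $\varepsilon\in(0,1)$ and $f$. Call a quantity *polynomial* if it is at most $C\varepsilon^{-C}$ with $C$ independent of $f$. It suffices to find a network of polynomial size, with zero boundary values, whose energy is within $C\varepsilon$ of the minimum.

*Step 1: A Lipschitz competitor.* Let $u$ be a minimizer and put $g(M)=\int_{\{|\nabla u|>M\}}|\nabla u|^p$. The maps $u$ and $u_M$ are uniformly bounded in $W^{1,p}$, and $|\{u_M\neq u\}|\le CM^{-p}$. By the Sobolev and Hölder inequalities, the integral of $1+|u_M|^p+|f||u-u_M|$ over this set is at most $CM^{-\gamma}$ for some $\gamma>0$ and all $M\ge1$. The set contains $\{|\nabla u|>M\}$ up to a null set, so
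$$0\le E^f(u_M)-E^f(u)\le CM^{p-1}\int_{\{|\nabla u|>cM\}}|\nabla u|-\Lambda^{-1}g(M)+CM^{-\gamma}.\tag{2}$$
For $A>1$ the first term on the right is at most $C(g(cM)-g(AM))+CA^{1-p}g(AM)$. Fixing $A$ large gives
$$g(AM)\le\vartheta g(cM)+CM^{-\gamma}\quad\text{with }\vartheta<1.$$
Hence $g$ decays algebraically. By (2), $u_M$ is within $\varepsilon$ of the minimum for a polynomial $M$. We rename it $u$.

*Step 2: An exponentially fine mesh.* Let $\delta>0$. By Proposition 2, some generation $J\in[J_0,2J_0]$ contributes at most $CM^2/J_0$ to the sum there. Take $J_0$ to be a sufficiently large power of $M/\delta$. Since $u$ is Lipschitz, smallness in $L^2$ gives uniform smallness. Thus $|u-I_Ju|\le\delta2^{-J}$ outside a union of cubes of measure at most $\delta$.

On each remaining simplex $S$, truncate the components of $u-I_Ju$ at $\pm\operatorname{dist}(\cdot,\partial S)$. The result is a test function for (A3), and it equals $u-I_Ju$ outside a fraction $C\delta$ of $S$. Freezing $(u,x)$ on $S$ and summing, we find
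$$E^f(I_Ju)\le E^f(u)+CM^C(\delta+2^{-J}).$$
So $I_Ju$ is within $2\varepsilon$ of the minimum for a polynomial $J$.

*Step 3: Short descriptions of interfaces.* Let $b\in\mathbb N$, and let $\Sigma_j$ be the union of the boundaries of the dyadic cubes of side $2^{-j}$. Obtain $v_0\in V_J$ by rounding the nodal values of $I_Ju$ to multiples of $2^{-J-b}$. For $j=1,\dots,J$ define $v_j\in V_{J+b}$, at each node and in each component, as the median of the three numbers
$$v_{j-1},\qquad I_{j+b}v_{j-1}\pm\operatorname{dist}(\cdot,\Sigma_j).$$
Each step raises the bound on the entries of the gradient by at most one. It changes the function only within distance $C(M+J)2^{-j-b}$ of $\Sigma_j$, and it leaves the trace on $\Sigma_{j-1}$ unchanged. Hence $v_J=v_0$ outside a set of measure $CJ(M+J)2^{-b}$. For a polynomial choice of $2^b$, the map $v_J$ is within $3\varepsilon$ of the minimum.

Moreover, $v_J$ belongs to the finite class $\mathcal V$ of those $v\in V_{J+b}$ for which:

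- the entries of $\nabla v$ are bounded by $M+J+1$;
- the nodal values are multiples of $2^{-(J+1)(J+b)}$;
- for each $j\le J$, the trace on $\Sigma_j$ is that of an element of $V_{j+b}$.

*Step 4: Minimization in polynomial space.* Replace $f$ by its averages on a grid of polynomial size. Then replace the integrand by a piecewise constant rational table of polynomial size, evaluated at one point of each simplex. On $\mathcal V$ this changes the energy by at most $\varepsilon$.

For $v\in\mathcal V$, the trace on the boundary of a dyadic cube of generation $j\le J$ is described by polynomially many bits. Given this trace, the least energy in the cube is computed recursively. One tries all compatible traces on the boundaries of its $2^d$ children and adds their least energies. In generation $J$ one tries all nodal values.

The recursion has depth $J$ and stores polynomially many bits per call. Choosing always the first optimal trace singles out one minimizer $v\in\mathcal V$. Each digit of each nodal value of $v$ is therefore computable in polynomial space from the table and the node. By assumption it is computable by a circuit of polynomial size. Lemma 15 turns these circuits into a network of polynomial size that equals $v$. ∎

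Steps 1 and 2 are unconditional. They show that a power of the logarithm is the correct order in Theorem 9.

## 4 A Polyconvex Energy that Plays a Word Game

Fix the word game of Lemma 5 for the language of Proposition 3. Let $m$ be a large multiple of $6$. Given $\nu$, choose a power of two $r\ge\nu^2$, polynomial in $\nu$, that bounds the number of steps and the word lengths of the winning strategy. Put $\tau=1/r$. We take $\nu$ so large that constants depending on $m$ or on the game are smaller than $r$.

A quantity is *moderate* if it is at most $r^C$, and *negligible* if it is at most $r^{C-cm}$. Here $C,c>0$ are absolute constants, in particular **independent of $m$**. We write $a\approx b$ if $|a-b|$ is negligible. Only finitely many such bounds occur below, and we fix $m$ so large that each of them is at most $r^{-100}$.

### 4.1 The Lagrangian

Write $X=(X_0,X_1,X_2)$, read indices of coordinates and unit vectors $e_t$ modulo $3$, and set $D=\partial_0+\partial_1+\partial_2$. A *register* is a complex-valued function $a$ on $\Omega$ together with a subspace $V_a\subset\mathbb R^3$, its *type*. We think of $Da$ as its value. The energy will push the real and imaginary parts of $\nabla a$ into $V_a$.

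For $t\in\mathbb Z/m\mathbb Z$ and all states $i$ we use the following registers.

| Registers | Type | Purpose |
|---|---|---|
| $s_{t,i}$ | $\mathbb Re_t$ | state |
| $\mu_t$ | $\mathbb Re_t$ | sum of the coins so far |
| $U^1_t,U^2_t$ | $\mathbb Re_t$ | words |
| $h_t$ | $\mathbb R(e_{t+1}+\tau e_t)$ | product of waves |
| $\pi^\pm_{t,i}$ | $\mathbb R(e_{t+2}\pm\tau^2e_t)$ | products of waves |
| $G^1_t,G^2_t$ | $\operatorname{span}(e_t,e_{t+1})$ | transfer of the words |

Two further registers $Z,Z'$ have type $\mathbb Re_1$. We abbreviate $c_t=\sum_is_{t,i}$.

If $V_a\cap V_b=\{0\}$, choose $\alpha\perp V_b$ and $\beta\perp V_a$ with $\alpha-(1,1,1)\perp V_a$ and $\beta-(1,1,1)\perp V_b$. Put
$$a\wedge b=\partial_\alpha a\,\partial_\beta b-\partial_\beta a\,\partial_\alpha b .$$
This is a linear combination of $2\times2$ minors. It equals $Da\,Db$ whenever both gradients lie in their types. For each pair used below, the spanning vectors extend to a basis with determinant $\pm1$ or $\pm\tau$. So $\tau\alpha$ and $\tau\beta$ can be taken polynomial in $\tau$.

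The symbol $\doteq$ denotes equality up to *slack*. For every product $a\wedge b$ in the relation we introduce two new registers, of types $V_a$ and $V_b$, and add their values to the right-hand side.

The game moves once in $m$ levels, which we encode as follows.

- For $t=-1$ let $\Gamma_t=\Gamma$, $\gamma_{t,i}=\gamma_i$ and $c_t^\circ=c_t-s_{t,*}$. Otherwise let $\Gamma_t$ be the identity relation, $\gamma_{t,i}=0$ and $c^\circ_t=c_t$.
- For either word, with its superscript omitted, let $b_{0,i}=b_i$ and $b_{t,i}=0$ for $t\ne0$. Let $\varsigma(t,i)$ be the sign $-$ if $b_{t,i}\ne0$, and $+$ otherwise.

The relations are listed below, with (R5) imposed for both words.

$$h_t\wedge\bar c_{t+1}\doteq Dc_t^\circ,\tag{R1}$$
$$c_t\wedge c_{t+1}\doteq Dh_t,\qquad c_t\wedge s_{t+2,i}\doteq D\pi^+_{t,i},\qquad\bar c_t\wedge s_{t+2,i}\doteq D\pi^-_{t,i},\tag{R2}$$
$$s_{t,i}\wedge s_{t+1,i'}\doteq0\quad\text{for }(i,i')\notin\Gamma_t,\tag{R3}$$
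$$c_t\wedge\mu_{t+1}\doteq\mu_t\wedge c_{t+1}+\sum_i\gamma_{t,i}\,c_t\wedge s_{t+1,i},\tag{R4}$$
$$\sum_i\Big(\pi^+_{t,i}\wedge U_t+b_{t,i}\,\pi^-_{t,i}\wedge c_{t+1}-\pi^{\varsigma(t,i)}_{t,i}\wedge U_{t+1}\Big)\doteq\sum_i\pi^+_{t,i}\wedge G_t-h_{t+1}\wedge G_t,\tag{R5}$$
$$(U^1_0-U^2_0)\wedge s_{1,*}\doteq0,\tag{R6}$$
$$Z\wedge c_0=D\mu_0+DZ'.\tag{R7}$$

Let $w$ collect all registers, including the slack. Let $\operatorname{Res}(\tau,\nabla w)$ be the vector consisting of

- $\xi\times\nabla a$ for each register of type $\mathbb R\xi$, with $\xi$ as in the table,
- $\partial_{t+2}a$ for each register of type $\operatorname{span}(e_t,e_{t+1})$,
- the differences of the two sides of (R1)–(R7).

The parameter $\tau$ now becomes one of the unknowns. For $u=(\theta,v)$ with $\theta$ real, and with $\mathbb C$ identified with $\mathbb R^2$, define
$$L_*(\nabla u,u)=|\nabla u|^p+\big|\theta^m\operatorname{Res}(\theta,\theta^{-6}\nabla v)\big|^2+|u|^2.\tag{3}$$
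The middle term is a polynomial. For fixed $\theta$ it is a sum of squares of linear combinations of minors. We choose $p\ge4m$ even and larger than its degree. Then $L_*$ is a polyconvex polynomial in Setting 6, and it does not depend on $\nu$.

### 4.2 The Right-Hand Sides

Encode a word $W=b_1\dots b_l$ by the odd polynomial $P_W(\zeta)=\sum_jb_j\zeta^{2(l-j)+1}$, so that
$$P_{Wb}(\zeta)=\zeta^2P_W(\zeta)+b\zeta.\tag{4}$$
We call $s_{0,i},U^1_0,U^2_0$ the *initial registers*. For each of them let $a^{\rm in}$ be the trigonometric polynomial without constant term given by
$$Ds^{\rm in}_{0,i}=\delta_{i,q_1}e^{\mathrm ir^mX_0},\qquad DU_0^{\rm in}=P_W(e^{\mathrm ir^mX_0}).$$
Here $q_1$ is the start state and $W$ is the respective initial word. Let $\Omega'=(\frac14,\frac34)^3$.

**Proposition 10.** *There is $w^*\in W_0^{1,\infty}(\Omega')$ with $|\nabla w^*|\le r^5$ such that $w=w^*$ satisfies*
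$$\|\operatorname{Res}(\tau,\nabla w)\|_{L^2(\Omega')}\approx0,\qquad r^m\|a-a^{\rm in}\|_{L^2(\Omega')}\approx0\quad\text{for all initial registers }a.\tag{5}$$

*Proof. Step 1: Values on each level.* Put $\ell_j=r^{-jm+m/2}$. At the point $X$, follow the winning strategy. If the move to $q_j$ is a toss, let its outcome be $(-1)^{\lfloor X_1/\ell_j\rfloor}$. Then $q_j(X)$ is constant between the planes $X_1\in\ell_j\mathbb Z$.

The levels $t=jm,\dots,jm+m-1$ belong to step $j\geq1$. A level is *alive* if the play has that step. Put $\zeta_t=e^{\mathrm ir^tX_t}$ on alive levels and $\zeta_t=0$ for all other $t\in\mathbb Z$. Define level values by
$$\tilde s_{t,i}=\delta_{i,q_j}\zeta_t,\qquad\tilde\mu_t=(\gamma_{q_2}+\dots+\gamma_{q_j})\zeta_t,\qquad\tilde U_t=P_W(\zeta_t),$$
$$\tilde h_t=\zeta_t\zeta_{t+1},\qquad\tilde\pi^+_{t,i}=\zeta_t\tilde s_{t+2,i},\qquad\tilde\pi^-_{t,i}=\bar\zeta_t\tilde s_{t+2,i}.$$
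Here $W$ is the word before the visit to $q_j$ if $t=jm$, and after it otherwise.

If $t$ and $t+2$ are alive, write $\zeta=\zeta_t$ and $\zeta'=\zeta_{t+1}$, and let $\tilde G_t$ be
$$\bar\zeta\,\frac{\zeta^2P_W(\zeta)-\zeta'^2P_W(\zeta')}{\zeta-\zeta'}\qquad\text{or}\qquad\zeta\,\frac{P_W(\zeta)-P_W(\zeta')}{\zeta-\zeta'},$$
according to whether a letter is appended between $t$ and $t+1$ or not. Otherwise let $\tilde G_t=0$. The quotients consist of $O(r^2)$ monomials $\zeta^l\zeta'^{l'}$ with $l\ge-1$, $l'\ge0$ and $l+l'\ge1$. By (4) and because the play is won, the level values satisfy (R1)–(R6) on every level, with ordinary products and without slack.

*Step 2: Superposition.* The *ideal value* of a register is the sum of its level values over the residue class of $t$. A product of ideal values contains cross terms, whose factors are at least $m-2$ levels apart. Assign each cross term, with the appropriate sign, to the slack register that has the type of its finer factor.

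Give $Z$ the value $\sum_{j\ge2}\gamma_{q_j}$ and $Z'$ the value $\sum_{j'<j}\gamma_{q_j}\zeta_{j'm}$. Then the ideal values satisfy (R1)–(R7) exactly.

*Step 3: Potentials.* The ideal value of each register $a$ is a sum of terms $A\,D\omega$ with $\sum\|A\|_\infty\le Cr^4$. Each term has a negligible length scale $\ell$ such that

- $\nabla\omega$ lies in $V_a$, $|\nabla\omega|\le C$ and $|\omega|\le C\ell$;
- $|\nabla A|\le\epsilon/\ell$ between parallel planes at distance at least $\ell/\epsilon$, with $\epsilon$ negligible.

Indeed, for $Z$ and $Z'$ we take for $\omega$ a triangle wave in $X_1$, with $\ell=\ell_j$. In all other cases we take $\omega=e^{\mathrm i\xi\cdot X}/(\mathrm i(\xi_0+\xi_1+\xi_2))$ and $\ell=1/|\xi|$. All frequencies that occur satisfy $|\xi_0+\xi_1+\xi_2|\ge|\xi|/2$. In a cross term the coarser factor is part of $A$.

Multiply $A\omega$ by $\min(1,\operatorname{dist}/\ell)$, where the distance is taken to the planes and to the complement of $\Omega'$. The result is Lipschitz with constant $C(\|A\|_\infty+\epsilon)$, and its gradient differs negligibly from $A\nabla\omega$ in $L^2(\Omega')$. Summing these functions defines $w^*$.

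The map $\operatorname{Res}$ is quadratic with moderate coefficients and vanishes on the ideal fields $\sum A\nabla\omega$. This gives the first claim in (5). In an initial register, level $m$ contributes $a^{\rm in}$ outside a negligible set, and all further levels contribute at most $r^{C-2m}$. This gives the second claim. ∎

Let $\theta^*=\tau\min(1,4\operatorname{dist}(\cdot,\partial\Omega))$ and set
$$u^*=(\theta^*,\tau^6w^*),\qquad f=2u^*.$$
Then $\|f\|_\infty\le1$.

**Lemma 11.** *Let $u=(\theta,v)\in W^{1,p}(\Omega)$ satisfy*
$$E^f(u)\le\min_{W^{1,p}_0}E^f+\tau^{3m}.\tag{6}$$
*Then $w=r^6v$ satisfies (5) and $\|\nabla w\|_{L^8(\Omega)}\le r^6$.*

*Proof.* Compare with $u^*$ and use $|\nabla u^*|\le C\tau$. For a negligible $\epsilon$ this gives
$$\int_\Omega|\nabla u|^p+|\theta^m\operatorname{Res}(\theta,\theta^{-6}\nabla v)|^2+|u-u^*|^2\,\mathrm dX\le\tau^{2m}\epsilon .$$
The gradient bound and the second part of (5) follow.

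Moreover, $|\theta-\tau|\le\tau^{m/2}$ on $\Omega'$ outside a set of measure at most $\tau^m$. Where this holds, we have $\theta^m\ge\tau^m/2$, and replacing $\theta$ by $\tau$ changes the residual by at most $r^{C-m/2}(1+|\nabla v|^2)$. On the exceptional set we use $|\operatorname{Res}(\tau,\nabla w)|\le r^C(1+|\nabla v|^2)$ and Hölder's inequality. ∎

## 5 Lower Bounds for the Deep Ritz Method

Throughout this section $u$ satisfies (6) and $w$ is as in Lemma 11. We show that $w$ encodes a strategy that wins with high probability.

### 5.1 Local Profiles

Let $T=r^{14}$, let $\Omega''=(\frac38,\frac58)^3$, and let $\eta$ be a negligible bound for the quantities in (5). Write $B_t$ for the ball of radius $10^4r^{-t}$ around a point $X^*\in\Omega''$. We call $X^*$ *good* if

- for $m\le t\le m(T+2)$, the mean of $|\nabla w|^4$ over $B_t$ is at most $r^{100}$ and the mean of $|\operatorname{Res}|^2$ is at most $\eta$;
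- for all initial registers, the mean of $r^{2m}|a-a^{\rm in}|^2$ over $B_m$ is at most $\eta$.

By Fubini's theorem and Markov's inequality, a uniformly distributed $X^*$ satisfies
$$\mathbb P(X^*\text{ is not good})\le CmT(r^{-76}+\eta)\le r^{-50}.\tag{7}$$

**Lemma 12.** *Let $X^*$ be good, and rescale $B_t$ to the ball of radius $10^4$ around $0$, preserving gradients. On the ball of half this radius, each register $a$ has a profile $[a]$ that has moderate $L^2$ norm and is constant along $V_a^\perp$. For Lipschitz $\Phi$ supported there, the integrals*
$$\int(Da-[a])\Phi\qquad\text{and}\qquad\int(a\wedge b-[a][b])\Phi$$
*are bounded by a negligible multiple of $\operatorname{Lip}\Phi$.*

*Proof.* Average $a$ over the cross-sections, parallel to $V_a^\perp$, of a cylinder lying between the two balls. Call the result $a^\sharp$ and put $[a]=Da^\sharp$. By Poincaré's inequality on the cross-sections, $\|a-a^\sharp\|_{L^2}$ is negligible. The first claim follows by integration by parts.

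For the second, note that $a^\sharp\wedge b^\sharp=[a][b]$ and
$$a\wedge b-a^\sharp\wedge b^\sharp=(a-a^\sharp)\wedge b+a^\sharp\wedge(b-b^\sharp).$$
Now use the identity $\int(g\wedge b)\Phi=-\int g\,(\partial_\alpha\Phi\,\partial_\beta b-\partial_\beta\Phi\,\partial_\alpha b)$ and its counterpart for the second factor. ∎

Thus the profiles satisfy (R1)–(R7) weakly, with ordinary products and negligible errors. From now on a profile is denoted by the same letter as its register. On level $t$ we use the coordinates
$$x=r^t(X-X^*)_t,\qquad y=r^{t+1}(X-X^*)_{t+1},\qquad z=r^{t+2}(X-X^*)_{t+2},$$
which costs only moderate factors. The profiles then take the form
$$c_t(x),\quad c_{t+1}(y),\quad s_{t+2,i}(z),\quad h_t(x+y),\quad h_{t+1}(y+z),\quad\pi^\pm_{t,i}(z\pm x),\quad G_t(x,y).$$
If a relation does not involve one of the variables, test functions are multiplied by a fixed bump of integral one in that variable. Profiles of one register taken on neighbouring levels agree weakly up to negligible errors, since both are weakly close to its value.

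For functions of one variable write
$$g(\varphi)=\int g\varphi,\qquad\varphi_s=\varphi(\cdot-s),\qquad\check\varphi(s)=\varphi(-s),\qquad\hat\varphi(k)=\int\varphi(s)e^{\mathrm iks}\mathrm ds.$$
We say that $g$ is *$\delta$-close* to $g_0$ if $|g(\varphi)-g_0(\varphi)|\le\delta\operatorname{Lip}\varphi$ for all $\varphi$ of mean zero supported in $[-100,100]$. Fix a smooth, real, odd $\psi$ supported in $[-1,1]$ with $|\hat\psi(1)|=1$.

The next lemma is the reason why errors are not amplified from level to level.

**Lemma 13** (Purification). *There is an absolute $\delta_0>0$ with the following property. Let $X^*$ be good. Let $c_t$ and $c_t^\circ$ be $\delta$-close to $ae^{\mathrm ikx}$, where $\delta\le\delta_0$, $k$ is real, $|k-1|\le\delta_0$ and $\frac12\le|a|\le2$. Then $c_{t+1}$ is $\epsilon$-close to some $a'e^{\mathrm ik'y}$ with $k'$ real, where $\epsilon$ is negligible and independent of $\delta$, and*
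$$|k'-k|+\big||a'|-1\big|\le C(\delta+\epsilon).$$

*Proof.* Write $c,c^\circ,c',h$ for $c_t,c_t^\circ,c_{t+1},h_t$. Let $\varphi,\varphi'$ have mean zero. Test (R2) with $\varphi(x)\varphi'(y)$ and (R1) with $\varphi(x+y)\varphi'(y)$. The slack drops out, and
$$c(\varphi)c'(\varphi')\approx h(\varphi*\varphi'),\qquad h(\varphi)\,\overline{c'}(\varphi')\approx c^\circ(\varphi*\check\varphi').\tag{8}$$
These errors do not depend on $\delta$, and $|c(\psi)|$ is bounded below. Take $\varphi=\psi*\psi_s$ and $\varphi'=\psi_s$ in the second formula and insert the first. For $|s|\le200$ we obtain
$$|c'(\psi_s)|^2\approx\frac{c^\circ(\psi*\psi*\check\psi)}{c(\psi)}=|\hat\psi(k)|^2+O(\delta).\tag{9}$$
The middle expression is independent of $s$.

Put $\chi(s)=c(\psi_s)/c(\psi)$. Since $\psi_s*\varphi=\psi*\varphi_s$, formula (8) gives
$$c'(\varphi_s)\approx\chi(s)c'(\varphi).\tag{10}$$
By (9) and (10), $|\chi|\approx1$ and $\chi(s+s')\approx\chi(s)\chi(s')$ for $|s|,|s'|\le100$.

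On $[0,2]$ write $\chi(s)/|\chi(s)|=e^{\mathrm iks+\mathrm i\vartheta(s)}$ with $|\vartheta|\le C\delta$. Then $\vartheta(s+s')\approx\vartheta(s)+\vartheta(s')$, so for $s\in[0,1]$
$$\vartheta(s)\approx\int_0^1\big(\vartheta(s+s')-\vartheta(s')\big)\mathrm ds'=\int_0^s\big(\vartheta(1+s')-\vartheta(s')\big)\mathrm ds'\approx s\vartheta(1).$$
With $k'=k+\vartheta(1)$, multiplicativity yields $\chi(s)\approx e^{\mathrm ik's}$ for $|s|\le100$.

Finally, evaluate $c'(\varphi*\psi)$ by (10) in two ways. This gives $\hat\psi(k')c'(\varphi)\approx\hat\varphi(k')c'(\psi)$. So we may take $a'=c'(\psi)/\hat\psi(k')$, and (9) controls its modulus. ∎

### 5.2 Reading the Play

Let $Q_j$ be the dyadic cube of side $r^{-jm}$ containing $X^*$, and let $M_j$ be the mean of $DZ$ over $Q_j$. Multiply $\psi(X_0)$ by a fixed smooth bump of integral one in $(X_1,X_2)$. Let $\psi_Q$ be the copy of this function that is centred and scaled to a cube $Q$, with the same $L^1$ norm.

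**Proposition 14.** *For each good $X^*$ there is a beginning $q_1,\dots,q_J$ of a play, with $J\le T$ and either $q_J=*$ or $J=T$, such that:*

1. $\big|\int Ds_{0,i}\,\psi_{Q_j}\big|\approx\delta_{i,q_j}$ *for all $i$ and $j\le J$.*
2. $M_{j+1}-M_j\approx\gamma_{q_{j+1}}$ *for $j<J$.*
3. *If $q_J=*$, the play is won.*

*Proof. Step 1: The states.* Say that level $t$ *carries* the state $q$ if, for all $i$, the profile $s_{t,i}$ is negligibly close to $\delta_{i,q}a_te^{\mathrm ik_tx}$. By the second condition on good points, level $m$ carries the start state, with $k_m=|a_m|=1$.

Suppose that level $t$ carries $q$, and exclude the case $t\equiv-1$, $q=*$. By Lemma 13, $c_{t+1}$ is negligibly close to a wave. Testing (R3) with $\psi(x)\varphi(y)$ shows that $s_{t+1,i}$ is negligibly close to $0$ whenever $(q,i)\notin\Gamma_t$. For $t\not\equiv-1$, level $t+1$ therefore carries $q$.

For $t\equiv-1$, apply Lemma 13 once more. Then $c_{t+2}$ is close to a wave, so $|s_{t+2,q'}(\psi)|\ge1/r$ for some $q'$. Since $\Gamma_{t+1}$ is the identity, (R3) shows that $s_{t+1,i}$ is negligibly close to $0$ for all $i\ne q'$. Hence level $t+1$ carries $q'$, and necessarily $(q,q')\in\Gamma$.

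In both cases the new closeness bound is independent of the old one, so one negligible bound serves all levels. The changes of $k_t$ only add up, whence $k_t\approx1$ and $|a_t|\approx1$ throughout. Let $q_j$ be the state carried by the levels $jm,\dots,jm+m-1$. This defines the play and proves the first claim.

*Step 2: The coins.* Put $\alpha_t=\mu_t(\psi)/c_t(\psi)$. Testing (R4) with $\psi(x)\psi(y)$ and summing over $m$ levels gives
$$\alpha_{(j+1)m}-\alpha_{jm}\approx\gamma_{q_{j+1}}.$$
On level $t=jm$, test (R7) with $\psi(x)\varphi(y)$, where $\varphi$ need not have mean zero. The term $Z'$ drops out, and $Z(\varphi)\approx\alpha_t\int\varphi$. So $DZ$ is weakly close to the constant $\alpha_t$ near $Q_j$.

Approximate the indicator of the rescaled cube by a function with Lipschitz constant $H$. For a negligible $\epsilon$ we obtain $|M_j-\alpha_t|\le\epsilon H+r^CH^{-1/2}$. Choosing $H=\epsilon^{-1/2}$ proves the second claim.

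*Step 3: The words.* Let $\zeta,\zeta',\zeta''$ be the waves of the levels $t,t+1,t+2$, normalized to modulus one. They are functions of $x,y,z$ respectively. Up to negligible errors they have the same frequency $k=k_t$. Consider the list of vectors
$$e_x,\ e_y,\ e_z\ \text{(each four times)},\qquad e_x\pm e_z,\qquad e_y\pm e_z .$$
Let $\varrho$ be the density of their linear combination with independent coefficients, uniform in $[-\pi/k,\pi/k]$. It is Lipschitz, and its $x$- and $y$-marginals are the same function $\varrho_1$. Averaging over one coefficient shows:

> (∗) If $F$ is constant along a vector $\upsilon$ of the list, and $\xi\in\mathbb Z^3$ satisfies $\xi\cdot\upsilon\ne0$, then $\int Fe^{-\mathrm ik\xi\cdot(x,y,z)}\varrho=0$.

For either word and odd $n$ define $\hat U_t(n)=\int U_t\,\bar\zeta^n\varrho_1\,\mathrm dx$. Let level $t+2$ carry $q$, and write $b=b_{t,q}$ and $\varsigma=\varsigma(t,q)=\pm1$. We claim that for odd $|n|\le10T$
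$$\hat U_{t+1}(n)\approx\begin{cases}\hat U_t(n)&\text{if }b=0,\\ \hat U_t(n-2)+b\,\delta_{n,1}&\text{if }b\ne0.\end{cases}\tag{11}$$
Put $n'=n+\varsigma$, which is even. For an integer $H>20T$, test (R5) with $\varrho\,\bar\zeta''K$, where
$$K(x,y)=\sum_l\kappa_l\,\bar\zeta^{\,n'-l}\,\bar\zeta'^{\,l},\qquad\kappa_l=(1-|l|/H)_+ .$$

First, all slack terms vanish by (∗), applied with $\xi=(n'-l,l,1)$.

- For functions of $(x,y)$ use $e_z$.
- For functions of $z\pm x$ use $e_y$ if $l\ne0$, and $e_x\mp e_z$ if $l=0$.
- For functions of $y+z$ use $e_x$ if $l\ne n'$, and $e_y-e_z$ if $l=n'$.

The last two cases use $n'\neq\pm1$.

Second, we identify the factors that depend on $z$. Let $\phi(s)$ be $e^{-\mathrm iks}$ times the density of the sum of two of the uniform coefficients. This function is Lipschitz and has mean zero. For fixed $(x,y)$, our test function is a superposition of translates of $\phi*\phi$ with total mass at most $CH$. As in (8), the relations (R2) determine the action of $\pi^\pm_{t,i}$ and $h_{t+1}$ on such convolutions, uniformly in the translation. We may therefore replace $\pi^\pm_{t,i}$ by $\delta_{i,q}\zeta^{\pm1}\zeta''$ and $h_{t+1}$ by $\zeta'\zeta''$. For a negligible $\epsilon$ we obtain
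$$\Big|\int\Big(\zeta U_t(x)+b\bar\zeta c_{t+1}(y)-\zeta^\varsigma U_{t+1}(y)-(\zeta-\zeta')G_t(x,y)\Big)K\varrho\Big|\le\epsilon H^2 .$$

Third, we evaluate the four terms. By (∗), the first three equal
$$\hat U_t(n'-1),\qquad b\kappa_{n'+1}\int c_{t+1}\bar\zeta'^{\,n'+1}\varrho_1\,\mathrm dy,\qquad\kappa_n\int U_{t+1}\bar\zeta'^{\,n}\varrho_1\,\mathrm dy .$$
The middle integral is $\approx\delta_{n',0}$, because its test function has mean zero. The last integral is $\approx\hat U_{t+1}(n)$. For the fourth term note that
$$(\zeta-\zeta')K=\sum_l(\kappa_l-\kappa_{l+1})\,\bar\zeta^{\,n'-1-l}\,\bar\zeta'^{\,l}$$
has norm $(2/H)^{1/2}$ in $L^2(\varrho)$. So (11) holds with error $\epsilon H^2+r^CH^{-1/2}$, which is negligible for $H=\lceil\epsilon^{-1/4}\rceil$.

On level $m$, the numbers $\hat U_m(n)$ are negligibly close to the coefficients of the polynomial of the initial word. The recursion (11) is the recursion (4), and its errors add up over a moderate number of levels. At most $T$ shifts occur. Hence, for odd $|n|\le8T$, the numbers $\hat U_{Jm}(n)$ are negligibly close to the coefficients of $P_W$, where $W$ is the word before the visit to $q_J$. This polynomial has degree at most $4T$.

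If $q_J=*$, test (R6) on level $Jm$ with $\bar\zeta^n\varrho_1(x)\psi(y)$. This gives $\hat U^1_{Jm}(n)\approx\hat U^2_{Jm}(n)$. The coefficients of the two polynomials are integers, so they coincide, and $W^1=W^2$. ∎

The functions $\psi_Q$ are smooth bumps of mean zero adapted to dyadic cubes. They therefore satisfy the standard Bessel inequality $\sum_Q|Q|\,|\int g\psi_Q|^2\le C\|g\|_{L^2}^2$. Applying it to $g=Dc_0$ and using the first claim, we find $\mathbb E[J\,1_{\rm good}]\le Cr^{12}$. Since $T=r^{14}$, together with (7) this gives
$$\mathbb P\big(X^*\text{ is good and its play is won}\big)\ge1-Cr^{-2}.\tag{12}$$

### 5.3 Proofs of the Lower Bounds

*Proof of Theorem 9.* Take $\nu=\lceil\log_2K\rceil$ and the corresponding $f$, and suppose that $u$ satisfies (6). A won play has at least $\nu$ steps. By (12) and Proposition 14, for at least half of the points of $\Omega''$ the map $u$ is not affine on the ball of radius $Cr^{-\nu m}$ around the point.

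Each such point lies within this distance of the boundary of its cell. The cells are convex, so these points have measure at most $CKr^{-\nu m}$. This is a contradiction for large $K$. Hence the energy exceeds the minimum by more than $r^{-3m}\ge(\log K)^{-\beta}$.

Each layer of a ReLU network of width $n$ cuts a convex cell in $\mathbb R^3$ into at most $(n+1)^3$ convex cells. The last assertion follows with $K=(n+1)^{3D}$. ∎

*Proof of Theorem 8, 3 ⇒ 1.* The penalty is non-negative. So for each large $\nu$ there is a network $u$ of size polynomial in $r$ that satisfies (6). We turn it into a circuit for $\mathcal H$.

*Step 1: Labels.* For a dyadic cube $Q$ of side $r^{-jm}$, $j\le T$, we approximate
$$\int Ds_{0,i}\,\psi_Q=-\int s_{0,i}\,D\psi_Q$$
by freezing $s_{0,i}$ on subcubes of relative size $r^{-200}$. We *label* $Q$ by the state $i$ for which the computed value has the largest modulus. A circuit of size polynomial in $r$ does this, because only polynomially many values and digits of the network are needed.

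If $Q$ contains a good point, the embedding $W^{1,4}\subset C^{1/4}$ bounds the quadrature error by $Cr^{-25}$. Hence for good $X^*$ the labels of $Q_1,\dots,Q_J$ are $q_1,\dots,q_J$.

*Step 2: The coins are almost fair.* For uniform $X^*\in\Omega''$, the cubes $Q_1\supset Q_2\supset\cdots$ form a random walk in which each cube is a uniform subcube of the previous one. The sequence $(M_j)$ is a martingale with $\|M_j\|_{L^2}\le Cr^6$.

Let $R_j$ be the event that the first $j$ labels begin a play and that the last of them is a coin state. On $R_j$, let $P_\pm$ be the conditional probabilities, given $Q_j$, that the next label is the successor with $\gamma=\pm1$. For $j<T$, Proposition 14, the martingale property and (7) give
$$\mathbb E\big[1_{R_j}(1-P_+-P_-)\big]\le r^{-50},$$
$$\mathbb E\big[1_{R_j}|P_+-P_-|\big]\le r^{-100}+\mathbb E\big[(1+|M_{j+1}-M_j|)1_{\text{not good}}\big]\le Cr^{-19}.$$
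Consequently
$$\sum_{j<T}\mathbb E\Big[1_{R_j}\big(|P_+-\tfrac12|+|P_--\tfrac12|\big)\Big]\le Cr^{-5}.\tag{13}$$

*Step 3: Steering the walk.* Given an input $\sigma\in\{\pm1\}^\nu$, extend it by independent fair signs. Run the walk for at most $T$ steps, as long as its labels form a play, with one change. At a coin state, take the next sign and draw up to $r$ independent uniform subcubes. Move to the first one whose label is the successor with that sign, and abort if there is none. Output the mark of the first answer state visited.

Let $\sigma$ be uniform. At a coin state, the transition law of the steered walk differs from the uniform one by at most
$$C\big(|P_+-\tfrac12|+|P_--\tfrac12|\big)+(3/4)^r$$
in total variation. Coupling the two walks step by step and using (13), we see that they agree with probability at least $1-Cr^{-5}$. By (12), the steered play is won with probability at least $1-Cr^{-2}$.

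The steered walk looks at each sign only when it is tossed. It is therefore a randomized strategy against fair coins. By Lemma 5, its output equals $\mathcal H(\sigma)$ with probability at least
$$1-Cr^{-2}-2^{-\nu}\ge1-\nu^{-2}.$$
Fixing the internal randomness gives a circuit of polynomial size that is correct on this fraction of the inputs. Proposition 3 yields $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. ∎

The last proof uses only that the ansatz functions lie in $W^{1,p}$ and can be evaluated by small circuits. It therefore applies equally to every Lipschitz activation function that is computable in polynomial time, such as $\tanh$, GELU or $\sin$.

## A From circuits to networks with zero boundary values

The energy depends on gradients, so we need an exact representation. We combine the tent map of [Te16] with digit extraction and a splitting into subgrids as in [Ya18].

**Lemma 15.** *Let $v\in V_K$ and $B\ge K$. Suppose that each component of $v(2^{-K}z)$, $z\in\{0,\dots,2^K\}^d$, has the form $\sum_{i\le B}a_i\beta_i(z)$ with $|a_i|\le2^B$, where the bits $\beta_i(z)$ are computed from the digits of $z$ by a circuit of size $B$. Then $v\in A_n$ for some $n$ polynomial in $B$.*

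*Proof.* Put $y=2^Kx$. The nodal basis function at the origin is
$$\phi(y)=\big(1-\max(0,y_1,\dots,y_d)+\min(0,y_1,\dots,y_d)\big)_+,$$
and it is supported in $[-1,1]^d$. Extend $\beta_i$ by zero. It suffices to realize, for each $\rho\in\{0,1,2,3\}^d$, the function
$$\sum_{z\in\rho+4\mathbb Z^d}\beta_i(z)\phi(y-z).\tag{14}$$
By iterating the tent map, a network of size $O(K)$ realizes
$$g(y)=\min_l\big(3-2\operatorname{dist}(y_l,\rho_l+4\mathbb Z)\big)_+$$
on $[0,2^K]^d$.

Where $g>0$, there is a unique nearest point $z(y)\in\rho+4\mathbb Z^d$, and each $y_l$ has distance at least $\frac12$ from the places where $z_l$ jumps. There the digits of $z(y)$ are obtained exactly by $O(K)$ successive comparisons, each realized by a ramp of bounded slope. Boolean gates are realized by $1-a$ and $(a+b-1)_+$. We thus obtain networks $\tilde z$ and $\tilde\beta_i$ that equal $z(y)$ and $\beta_i(z(y))$ on $\{g>0\}$.

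The function $\min\big(\tilde\beta_i(y),\phi(y-\tilde z(y)),g(y)\big)_+$ equals (14). Indeed, both vanish where $g=0$, and $g\ge1$ on the supports of the basis functions in (14). The network has size polynomial in $B$ and parameters bounded by $2^{CB}$. ∎
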